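\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sA}{\mathsf{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Exactness and explosion of the mean-field feedback particle filter with the multivariate decomposition gain}
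\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The feedback particle filter (FPF) steers its particles by a gain function that solves a divergence equation. In one dimension a decay condition selects the solution. In several dimensions there are infinitely many decaying fluxes, among them the explicit ones of Crisan and Xiong and of the decomposition method of Wang and Luo. We study which of them give an exact mean-field filter when the signal noise is additive and nondegenerate. For steady-state linear Gaussian models, and gains that are fixed smooth functions of the deviation from the posterior mean, we find a necessary and sufficient boundary condition at infinity. In this setting we classify the radial decomposition gain computed from the exact posterior. With one sensor the filter is exact. With two or more independent sensors the particles reach infinity in finite time, except in one symmetric configuration. If a linear Gaussian model of dimension $d\geq2$ is fully observed, no other translation-invariant solution of the second sub-equation prevents this, and for well-conditioned models the survival probability is exponentially small in $d$. For a class of smooth nonlinear models with $d\geq2$ and Lipschitz drift, the filter with the zero-bandwidth (Crisan--Xiong) gain explodes with positive probability in arbitrarily short time whenever the prior cross-covariance of state and sensor has rank $d$. We also bound the mean gain of a finite Gaussian ensemble, and give an explicit two-centre gain that is exact for all steady-state linear Gaussian models.
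\end{abstract}

\begin{IEEEkeywords}
Nonlinear filtering; multivariate feedback particle filter; decomposition method; boundary condition; explosion.
\end{IEEEkeywords}

\section{Introduction}\label{sec-1}

\IEEEPARstart{T}{he} task of nonlinear filtering (NLF) is to compute the conditional law of a hidden state from noisy measurements. We consider the model
\begin{equation}\label{eqn-NLF}
\left\{\begin{aligned}
dX_t=&\,g(X_t)dt+\sigma dB_t\\
dZ_t=&\,h(X_t)dt+dW_t
\end{aligned}\right.,
\end{equation}
with state $X_t\in\R^d$ and observation $Z_t\in\R^m$, $Z_0=0$. The standard Wiener processes $B$, $W$ and the initial state are independent. The functions $g$ and $h$ are smooth, and $\sigma$ is a constant invertible matrix.

The Kalman--Bucy filter \cite{KB:61} solves the linear Gaussian case, and the particle filter \cite{GSS:93} treats the general case by weighting and resampling. The feedback particle filter (FPF) of Yang et al. \cite{YMM:13,YLMM:16} replaces the weights by a control. Its gain function $K$ solves
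\begin{equation}\label{eqn-BVP}
\nabla\cdot(p_tK)=-(h-\hat h_t)^Tp_t,
\end{equation}
where $p_t$ is the posterior density, $\hat h_t=\int hp_t\,dx$, and the divergence is taken column by column. The gradient solution of \eqref{eqn-BVP} is analyzed in \cite{LMMR:15,PRS:21} and approximated in, for example, \cite{TMM:20,WSL:26}. It is not the only solution. Any divergence-free field may be added to the flux $p_tK$, a freedom studied for linear filters in \cite{TM:16,AS:19}.

This freedom makes explicit gains possible. Crisan and Xiong \cite{CX:10} took the flux to be a Coulomb field; see also \cite{DHN:11}. They worked with piecewise linear observations. Pathiraja et al. \cite{PRS:21} identified the formal continuous-time limit as the FPF with the Coulomb gain. Recently, Wang and Luo \cite{WL:25} extended the scalar decomposition method of \cite{WML:25} to every dimension. They replace $p_t$ by a Gaussian mixture and split \eqref{eqn-BVP} into two sub-equations, one with a polynomial solution and one with a radial solution. The cost is polynomial in $d$, and the method has since been applied to attitude and pose estimation \cite{YL:26}.

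Whether such a gain produces the posterior depends on its behavior at infinity. For $d=1$ one imposes $p_tK\to0$. For $d\geq2$, the consistency theorems of \cite{YMM:13,YLMM:16} assume an admissible control, which requires $\E|K|^2<\infty$. The earlier result closest to ours is in Section III-E, \cite{YMM:13}: for a Gaussian density, one linear sensor and $d\geq2$, the Coulomb gain has $\E|K|=\infty$. Hence the consistency theorems do not apply to it. This leaves open whether the filter is exact, and what the multivariate boundary condition should be.

We study these questions for the mean-field filter, whose gain is computed from the exact posterior. The main results are the following.
\begin{enumerate}
\item For steady-state linear Gaussian models, and gains that are fixed smooth functions of the deviation from the posterior mean, we give a necessary and sufficient condition for exactness (Theorem \ref{thm-BC}).
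\item For fully observed linear Gaussian models with $d\geq2$, the decomposition filter explodes for every bandwidth below the posterior covariance and {\it every} translation-invariant solution of the second sub-equation. For well-conditioned models, the probability of surviving to a fixed time is exponentially small in $d$ (Theorem \ref{thm-nogo}).
\item For the radial solution with isotropic bandwidth, we determine exactly which steady-state linear Gaussian models give an exact filter (Theorem \ref{thm-class}). One sensor always does, although the gain is not admissible when $d\geq2$. Two independent sensors cause explosion unless a symmetry prevents it.
\item For a class of nonlinear models with $d\geq2$ and a prior cross-covariance of rank $d$, the FPF with the Coulomb gain is not exact on any time interval (Theorem \ref{thm-NL}).
\end{enumerate}
Thus exactness for a scalar observation does not carry over componentwise to vector observations. We know of no earlier result on exactness or explosion for these non-admissible gains. We do not determine the many-particle limit of the interacting algorithm of \cite{WL:25}; what we prove for finitely many particles is in Section \ref{sec-5}.

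Several tools are classical. These are the cutoff test for recurrence of a Dirichlet form \cite{FOT:11}, the test for transience by a flow of finite energy \cite{LS:84}, and Agmon's weighted estimates \cite{A:82}. The new ingredients are the flux identity \eqref{eqn-flux}, the analysis of the far field in Section \ref{sec-3.3}, and an explosion argument for coefficients that are driven by the same noise as the particle.

Section \ref{sec-2} recalls the FPF and the decomposition method. Sections \ref{sec-3} and \ref{sec-4} treat linear Gaussian and nonlinear models, respectively. Section \ref{sec-5} draws consequences for the algorithm, and Section \ref{sec-6} concludes.

\section{Preliminaries}\label{sec-2}

\subsection{The mean-field FPF}\label{sec-2.1}

\IEEEPARstart{W}{e} write $\B_n=\{|x|<n\}$ and $\jx=(1+|x|^2)^{1/2}$. A random field is called {\it regular} if it is adapted to the observations, and it and all its $x$-derivatives are continuous in $(t,x)$. Let $\cL$ be the generator of the signal and $dI_t=dZ_t-\hat h_tdt$ the innovation, which is a Wiener process. Suppose that $p_t$ is positive and regular. It then solves the Kushner--Stratonovich equation \cite{BC:09}
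\begin{equation}\label{eqn-KS}
dp_t=\cL^*p_tdt+p_t(h-\hat h_t)^TdI_t
\end{equation}
pointwise. This holds for linear Gaussian models. For the models of Section \ref{sec-4} we prove it up to a stopping time, and this subsection applies up to that time.

A {\it gain} is a regular $\R^{d\times m}$-valued solution of \eqref{eqn-BVP}, with columns $K_j$. The control of the FPF is $KdZ_t+udt$, where
\[
u=-\frac12K(h+\hat h_t)+\frac12\sum_{j=1}^m(K_j\cdot\nabla)K_j .
\]
By \eqref{eqn-BVP}, the controlled particle satisfies
\begin{equation}\label{eqn-particle}
d\bar X_t=g\,dt+\sigma d\bar B_t+KdI_t+\frac{\nabla\cdot(p_tKK^T)}{2p_t}dt,
\end{equation}
with coefficients evaluated at $\bar X_t$. Here $\bar X_0\sim p_0$ and the Wiener process $\bar B$ are independent of each other and of $(X,Z)$.

Equation \eqref{eqn-particle} has a unique strong solution up to the explosion time $\zeta=\lim_n\tau_n$, where $\tau_n$ is the exit time from $\B_n$. The filter is {\it exact} on $[0,T]$ if $\zeta>T$ almost surely and $\bar X_t$ has conditional density $p_t$ given $Z$, for $t\leq T$.

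In the McKean--Vlasov formulation, the gain is computed from the conditional law of the particle. An exact solution of that equation also solves \eqref{eqn-particle}. So if \eqref{eqn-particle} explodes, no exact McKean--Vlasov solution exists. Conversely, explosion is the only way in which exactness can fail.

\begin{proposition}\label{prop-min}
Almost surely, for all $t$,
\[
\PP(\bar X_t\in dx,\ \zeta>t\,|\,Z)\leq p_t(x)dx.
\]
Hence the filter is exact on $[0,T]$ if and only if $\PP(\zeta>T)=1$.
\end{proposition}

\begin{IEEEproof}
Fix $n$. Cut off the coefficients of the last two terms of \eqref{eqn-particle} smoothly outside $\B_{n+1}$. They generate a stochastic flow of diffeomorphisms $\phi_t$ that depends on $Z$ only (Chapter 4, \cite{K:90}). By the It\^o--Wentzell formula, up to $\tau_n$ the process $\phi_t^{-1}(\bar X_t)$ solves an equation driven by $\bar B$ alone. Given $Z$, it is a nondegenerate diffusion with generator $\cL_tf=(\cL(f\circ\phi_t^{-1}))\circ\phi_t$.

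Put $v=\nabla\cdot(p_tKK^T)/(2p_t)$. By \eqref{eqn-BVP}, equation \eqref{eqn-KS} reads
\begin{align*}
dp_t=&\,\cL^*p_tdt-\nabla\cdot(p_tK)dI_t\\
&+\Big[\frac12\nabla^2:(p_tKK^T)-\nabla\cdot(p_tv)\Big]dt.
\end{align*}
On $\B_{n+1}$, the terms after $\cL^*p_tdt$ are those of a density transported by $\phi_t$. The It\^o--Wentzell formula therefore shows that $\bar p_t=(p_t\circ\phi_t)\det D\phi_t$ solves $\partial_t\bar p_t=\cL_t^*\bar p_t$ on $\{|\phi_t|<n+1\}$.

Kill the diffusion when it leaves a smooth space-time domain lying between $\{|\phi_t|\leq n\}$ and $\{|\phi_t|<n+1\}$. Its density solves the same equation, with the same initial value and zero lateral values. By the maximum principle it is at most $\bar p_t$. Now map back by $\phi_t$ and let $n\to\infty$. The last assertion holds because $p_t$ has mass one.
\end{IEEEproof}

\subsection{The decomposition gain}\label{sec-2.2}

Let $\N_\Sigma$ be the centered Gaussian density with covariance $\Sigma\succ0$, and let $h$ be a polynomial. The two sub-equations of \cite{WL:25}, for a component centered at $\xi$, are
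\begin{align}
\nabla\cdot\big(\N_\Sigma(x-\xi)\nabla\varphi^\xi\big)&=-(h-C^\xi)^T\N_\Sigma(x-\xi),\label{eqn-sub1}\\
\nabla\cdot F&=\N_\Sigma,\label{eqn-sub2}
\end{align}
where the second has been centered and divided by its constant factor. Equation \eqref{eqn-sub1} has a polynomial solution $\varphi^\xi$ when $C^\xi=(h*\N_\Sigma)(\xi)$. For $h(x)=Hx$ one finds $\nabla\varphi^\xi=\Sigma H^T$ and $C^\xi=H\xi$.

\begin{remark}
The recursion for $\varphi^\xi$ in \cite{WL:25} uses matrices $A_q$, whose invertibility is proved there in special cases and conjectured in general. The conjecture is true. Indeed, $A_q$ is the matrix of $x^T\Sigma^{-1}\nabla$ on homogeneous polynomials of degree $q$. In eigencoordinates of $\Sigma^{-1}$, with eigenvalues $\lambda_l$, this operator multiplies $\prod_lx_l^{q_l}$ by $\sum_lq_l\lambda_l>0$.
\end{remark}

For a mixture $p=\mu*\N_\Sigma$, with $\hat h=\int hp\,dx$, the decomposition gain is given by
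\begin{align}\label{eqn-dec}\notag
p(x)K(x)=\int\Big[&\N_\Sigma(x-\xi)\nabla\varphi^\xi(x)\\
&+F(x-\xi)(\hat h-C^\xi)^T\Big]\mu(d\xi).
\end{align}
In Section III.A, \cite{WL:25}, $\mu$ is the empirical measure of the particles and $F$ is the {\it radial solution}
\begin{equation}\label{eqn-radial}
F(x)=x\int_0^1s^{d-1}\N_\Sigma(sx)ds.
\end{equation}
It is written there with the incomplete Gamma function; we read the weighted radius as $(x^T\Sigma^{-1}x)^{1/2}$.

Let $\Gamma$ be the fundamental solution of the Laplacian, so that $\nabla\Gamma=x/(\omega_d|x|^d)$, with $\omega_d$ the area of the unit sphere. For $\Sigma=\varepsilon I_d$, Gauss's law gives $F=\nabla\Gamma*\N_\Sigma$. We also allow $\Sigma=0$. In that case $\N_0=\delta_0$, the first term of \eqref{eqn-dec} is absent, and the radial solution is $\nabla\Gamma$. This yields the {\it Coulomb gain} of \cite{CX:10,PRS:21},
\begin{equation}\label{eqn-Coulomb}
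K=\frac1{p_t}\nabla\Gamma*\big[(\hat h_t-h)^Tp_t\big],
\end{equation}
for which $h$ need not be a polynomial.

\section{Exactness and explosion for linear Gaussian models}\label{sec-3}

\IEEEPARstart{L}{et} $g(x)=Ax$ and $h(x)=Hx$, with a nondegenerate Gaussian prior. Then $p_t(x)=\rho_t(x-\hat X_t)$, where $\rho_t=\N_{P_t}$ and
\[
d\hat X_t=A\hat X_tdt+\kappa\,dI_t,\qquad\dot P=\Xi+\Xi^T.
\]
Here $\kappa=PH^T$ is the Kalman gain and $\Xi=AP+\frac12(\sigma\sigma^T-\kappa\kappa^T)$. The model is in {\it steady state} if $P_t$ is constant, that is, if $\Xi$ is skew-symmetric.

We consider gains $K(x,t)=k_t(x-\hat X_t)$ with $k$ deterministic and smooth in $(t,x)$. Put $w=k-\kappa$. Equation \eqref{eqn-BVP} says that the columns of $\rho w$ are divergence-free. Expanding $kk^T$ in \eqref{eqn-particle} shows that $Y_t=\bar X_t-\hat X_t$ is a diffusion with generator
\[
\mathcal Gf=\frac1{2\rho}\nabla\cdot(\rho\,\alpha\nabla f)+b\cdot\nabla f,\qquad\alpha=ww^T+\sigma\sigma^T,
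\]
where
\[
b=\Xi P^{-1}x+\frac1{2\rho}\sum_{j=1}^m(\kappa_j\cdot\nabla)(\rho w_j).
\]
The sum is divergence-free, and the linear part of $b$ transports $\rho_t$. Thus $\partial_t\rho+\nabla\cdot(\rho b)=0$.

Write the density of $Y_t$, killed on leaving $\B_n$, as $\rho_tv^n_t$. Then $v=v^n$ solves
\[
\rho\,(\partial_tv+b\cdot\nabla v)=\frac12\nabla\cdot(\rho\,\alpha\nabla v)
\]
in $\B_n$, with initial value $1$ and boundary value $0$. Hence $0\leq v\leq1$. Extend $v$ by zero and define
\[
S_n(t)=\int(v^n_t)^2\rho_t\,dx,\qquad\cE(f)=\int\nabla f^T\alpha\nabla f\,\rho\,dx.
\]
Integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eqn-energy}
S_n'=-\cE(v^n)
\end{equation}
and
\begin{equation}\label{eqn-survival}
\PP(\zeta>t)=\lim_n\int v_t^n\rho_t\,dx\leq\sup_nS_n(t)^{1/2}.
\end{equation}

\subsection{The boundary condition}\label{sec-3.1}

\begin{theorem}[Boundary condition]\label{thm-BC}
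Suppose that the model is in steady state and that $k$ does not depend on $t$. If there are compactly supported Lipschitz functions $\chi_l\to1$ in $L^2(\rho)$ with
\begin{equation}\label{eqn-BC}
\int\big(|k^T\nabla\chi_l|^2+|\nabla\chi_l|^2\big)\rho\,dx\longrightarrow0,
\end{equation}
then the FPF is exact for all time. Otherwise there is $\lambda>0$ such that $\PP(\zeta>t)\leq e^{-\lambda t/2}$ for all $t$, and the FPF is exact on no interval $[0,T]$, $T>0$.
\end{theorem}

\begin{remark}\label{rmk-BC}
For $d=1$, $\rho w$ is a constant $c$, and $\cE(\chi)\geq c^2(\int|\chi'|)^2\geq c^2\int\chi^2\rho$. So \eqref{eqn-BC} holds exactly when $c=0$, which is the scalar condition $\rho k\to0$. In any dimension, $k\in L^2(\rho)$ implies \eqref{eqn-BC}, by dilating a fixed cutoff. Theorem \ref{thm-class} shows that the converse fails.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm-BC}]
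Since $\sigma$ is invertible and $\kappa$ is constant, the integral in \eqref{eqn-BC} is comparable to $\cE(\chi_l)$. By mollification we may take $\chi_l$ smooth. Let $\lambda$ be the infimum of $\cE(\chi)$ over $\chi\in C_c^\infty$ with $\int\chi^2\rho=1$. Condition \eqref{eqn-BC} implies $\lambda=0$. Conversely, if $\lambda=0$, the Gaussian Poincar\'e inequality shows that a minimizing sequence converges to $1$ after a choice of signs. So \eqref{eqn-BC} is equivalent to $\lambda=0$.

If $\lambda>0$, then \eqref{eqn-energy} gives $S_n(t)\leq e^{-\lambda t}$, and \eqref{eqn-survival} gives the bound.

Suppose that \eqref{eqn-BC} holds. Let $\chi\in C_c^\infty(\B_n)$ and $v=v^n$. We integrate by parts, using $\Xi^T=-\Xi$ and $\nabla\cdot(\rho w_j)=0$:
\begin{align*}
\frac d{dt}\int\chi v\rho&=\int v\,(\mathcal G\chi)\,\rho\\
&=\int\nabla\chi^T\Big[\Xi+\frac{\kappa w^T-w\kappa^T-\alpha}2\Big]\nabla v\,\rho.
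\end{align*}
This is bounded in absolute value by $C\cE(\chi)^{1/2}\cE(v)^{1/2}$, with $C$ independent of $n$ and $\chi$. By \eqref{eqn-energy}, $\int_0^\infty\cE(v_t)dt\leq1$. Therefore
\[
\Big|\int\chi\,(1-v_t^n)\rho\Big|\leq C\sqrt{t\,\cE(\chi)}.
\]
Take $\chi=\chi_l$, let $n\to\infty$, and then let $l\to\infty$. We obtain $\PP(\zeta>t)=1$, and Proposition \ref{prop-min} applies.
\end{IEEEproof}

\subsection{Arbitrary solutions of the second sub-equation}\label{sec-3.2}

We now apply the decomposition method in the ideal situation where its mixture equals the posterior. Let $\Sigma\prec P_t$, and let $\mu$ be Gaussian with mean $\hat X_t$ and covariance $P_t-\Sigma$. Let $F$ be any tempered distribution solving \eqref{eqn-sub2}. Put
\[
G=F*\N_{P-\Sigma},\qquad M=(P-\Sigma)H^T.
\]
Then $G$ is smooth and $\nabla\cdot G=\rho$. Since $-\xi\N_{P-\Sigma}(\xi)=(P-\Sigma)\nabla\N_{P-\Sigma}(\xi)$, formula \eqref{eqn-dec} becomes
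\begin{equation}\label{eqn-ideal}
k=\Sigma H^T+\rho^{-1}DG\,M,\qquad\rho w=(DG-\rho I_d)M,
\end{equation}
where $DG$ is the Jacobian matrix. We call \eqref{eqn-ideal} the {\it ideal decomposition gain}. For $\Sigma=0$ and radial $F$ it is \eqref{eqn-Coulomb}. For $d=1$ it is the Kalman gain.

\begin{theorem}[Explosion for every $F$]\label{thm-nogo}
Let $d\geq2$, $\rank H=d$, and $\Sigma\prec P_s$ for $s\leq t$. For every tempered solution $F$ of \eqref{eqn-sub2}, the FPF with the gain \eqref{eqn-ideal} satisfies
\begin{equation}\label{eqn-exp}
\PP(\zeta>t)\leq\exp\Big\{-\frac d4\Big(\sqrt{1+\Lambda_t/8}-1\Big)\Big\}.
\end{equation}
Here $\Lambda_t=\int_0^t\lambda_sds$, and $\lambda_s>0$ is the smallest eigenvalue of $P_s^{-1/2}M_sM_s^TP_s^{-1/2}$.
\end{theorem}

\begin{example}
Take $A=0$, $\sigma=H=P_0=I_d$ and $\Sigma=\varepsilon I_d$, $0\leq\varepsilon<1$. This model consists of $d$ independent scalar problems, and the scalar decomposition gain is exact for each. For the multivariate gain, $\Lambda_t=(1-\varepsilon)^2t$. The probability that a particle survives to a fixed time is exponentially small in $d$.
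\end{example}

\begin{IEEEproof}[Proof of Theorem \ref{thm-nogo}]
Let $c(x)=M^T(MM^T)^{-1}x$. By \eqref{eqn-ideal}, $\rho wc=(x\cdot\nabla)G-\rho x$. Since $\nabla\cdot G=\rho$,
\begin{align}\label{eqn-flux}\notag
\nabla\cdot(\rho wc)&=(\rho+x\cdot\nabla\rho)-(d\,\rho+x\cdot\nabla\rho)\\
&=(1-d)\rho.
\end{align}
The right-hand side does not depend on $F$, and it vanishes only for $d=1$.

Write $v=v^n$, $S=S_n$ and $L=-\log S\geq0$. Multiply \eqref{eqn-flux} by $v^2$ and integrate:
\[
(d-1)S=2\int v\,c\cdot w^T\nabla v\,\rho\leq2\Big(\int|c|^2v^2\rho\Big)^{1/2}\cE(v)^{1/2}.
\]
We have $|c|^2=x^T(MM^T)^{-1}x\leq x^TP^{-1}x/\lambda_s$. Apply Jensen's inequality to the probability density $v^2\rho/S$ and use $v\leq1$. This gives
\[
\int\frac{x^TP^{-1}x}4\,\frac{v^2\rho}S\leq\log\int e^{x^TP^{-1}x/4}\frac\rho S\leq\frac d2+L.
\]
Combining these bounds with \eqref{eqn-energy}, we get
\[
L'=\frac{\cE(v)}S\geq\frac{\lambda_s(d-1)^2}{8(d+2L)}\geq\frac{\lambda_sd^2}{32(d+2L)}.
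\]
Hence $(d+2L(t))^2\geq d^2(1+\Lambda_t/8)$. Now \eqref{eqn-exp} follows from \eqref{eqn-survival}.
\end{IEEEproof}

\subsection{The radial solution with any number of sensors}\label{sec-3.3}

\begin{theorem}[Classification]\label{thm-class}
Suppose that the model is in steady state. Let $\Sigma=\varepsilon I_d\prec P$, $\varepsilon\geq0$, and let $F$ be the radial solution. The FPF with the gain \eqref{eqn-ideal} is exact for all time if
\begin{enumerate}
\item $\rank H\leq1$, or
\item $\rank H<d$ and $PH^T=\lambda H^T$ for some scalar $\lambda$.
\end{enumerate}
In every other case it is exact on no interval, and $\PP(\zeta>t)$ decays exponentially in $t$.
\end{theorem}

A general $\Sigma$ with $0\prec\Sigma\prec P$ reduces to this case by a linear change of variables. The condition in 2) then reads $PH^T=\lambda\Sigma H^T$.

If $d=1$ or $H=0$, then $w=0$ and there is nothing to prove. Otherwise, let $E$ be the range of $M$. Then $\dim E=\rank H$, and $PH^T=\lambda H^T$ holds for some $\lambda$ exactly when $E$ lies in an eigenspace of $P$. We have $G=\nabla\Phi$ with $\Phi=\Gamma*\rho$. For $a\in E$ put $J_a=\nabla^2\Phi\,a$. Vector fields will act on functions as derivations. The integral in \eqref{eqn-BC} is comparable to
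\[
\cE_0(\chi)=\sum_a\int\frac{(J_a\chi)^2}\rho dx+\int|\nabla\chi|^2\rho\,dx,
\]
where $a$ runs over an orthonormal basis of $E$.

Let $r=|x|$. In this subsection $O(r^\beta)$ denotes a smooth quantity whose derivatives of each order $j\geq0$ are at most $C_jr^{\beta-j}$ for large $r$. Let $Q$ be the traceless part of $P$. Taylor's formula under the convolution gives $\Phi=\Gamma+\frac12Q:\nabla^2\Gamma+O(r^{-d-2})$, because $\Gamma$ is harmonic and the odd moments of $\rho$ vanish. Hence
\begin{equation}\label{eqn-multipole}
V_a:=\omega_dr^dJ_a=V_a^0+V_a^1+O(r^{-4}),
\end{equation}
where $V_a^0=a-d(a\cdot x)x/r^2$ and
\begin{align*}
V_a^1=&-\frac d{r^2}Qa-\frac{d(d+2)(d+4)}{2r^6}(x\cdot Qx)(a\cdot x)x\\
&+\frac{d(d+2)}{r^4}\Big[\frac{x\cdot Qx}2a+(a\cdot Qx)x+(a\cdot x)Qx\Big].
\end{align*}
By Theorem \ref{thm-BC}, it remains to decide \eqref{eqn-BC} in three cases.

\subsubsection{Case 1: $\dim E=d\geq2$}

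Theorem \ref{thm-nogo} shows that the filter is not exact. Hence \eqref{eqn-BC} fails.

\subsubsection{Case 2: $\dim E<d$, with one sensor or with symmetry}

\begin{proposition}\label{prop-case2}
Let $1\leq\dim E<d$. If $\dim E=1$, or if $E$ lies in an eigenspace of $P$, then \eqref{eqn-BC} holds.
\end{proposition}

\begin{IEEEproof}
Put $q=d-\dim E\geq1$ and $\eta=1/(d-1)$. We first construct, for large $r$, a locally Lipschitz function $\psi\geq0$ such that, almost everywhere and for all $a\in E$,
\begin{equation}\label{eqn-psi}
J_a\psi=0,\qquad\psi\leq Cr^{-\eta},\qquad|\nabla\psi|\leq Cr^{-1-\eta},
\end{equation}
and such that, for all $\delta>0$ and large $R$,
\begin{equation}\label{eqn-vol}
\operatorname{vol}\{\psi\leq\delta,\ r\leq R\}\leq C(\delta R^\eta)^qR^d.
\end{equation}

Fix a unit vector $a\in E$ and let $\Pi=\R a\oplus E^\perp$. If $\dim E=1$, then $\Pi=\R^d$. Otherwise $\Phi$ is invariant under the orthogonal group of $E$, so $V_a$ is tangent to $\Pi$. On $\Pi$ write $x=e^\ell(ca+s)$, with $s\in E^\perp$ and $c^2+|s|^2=1$. By \eqref{eqn-multipole}, the flow of $rV_a$ satisfies
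\[
\dot\ell=(1-d)c,\qquad\dot c=1-c^2,\qquad\dot s=-cs,
\]
up to errors of size $e^{-2\ell}$ in $C^1$. Follow this flow forward if $c<0$ and backward if $c>0$. If the orbit reaches $\{c=0\}$ at radius $r_*$, set $\psi=r_*^{-\eta}$. Otherwise set $\psi=0$. Clearly $\psi$ is constant along orbits.

Where $|s|\geq1/2$ we have $\dot c\geq1/8$. The orbit then reaches $\{c=0\}$ transversally and in bounded time. In this region $\psi$ is therefore comparable to $r^{-\eta}$, and $|\nabla\psi|\leq C\psi/r$.

In each of the two cones $|s|\leq1/2$, the variable $\ell$ increases along the orbit, and
\[
ds/d\ell=\eta s
\]
up to an error of size $e^{-2\ell}$ in $C^1$. Two consequences follow. The boundary $|s|=1/2$ is crossed outward, with uniform transversality. Also, for two orbits in the same cone, $e^{-\eta\ell}|s-s'|$ changes by at most a factor $2$.

Suppose that an orbit starts at level $\ell$ and leaves the cone at level $\ell_1$. Then $\psi$ is comparable to $e^{-\eta\ell_1}$. In the coordinates $(\ell,s)$, the derivative of the exit point with respect to the starting point is at most $Ce^{\eta(\ell_1-\ell)}$. This proves both bounds in \eqref{eqn-psi} on $\{\psi>0\}$. By continuous dependence on initial values, $\psi$ is continuous at its zeros, so it is locally Lipschitz.

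Now take two points of one cone, at the same radius $r$, with $\psi\leq\delta$. Both orbits stay in the cone up to a level $\ell_1$ with $e^{-\eta\ell_1}\leq C\delta$. Hence $|s-s'|\leq C\delta r^\eta$ at the start.

If $\dim E\geq2$, then $\psi$ is even in $c$, and we extend it to $\R^d$ invariantly under the orthogonal group of $E$. At a point of $\Pi$, the field $J_{a'}$ with $a'\in E\cap a^\perp$ is parallel to $a'$. It is thus tangent to the orbits of this group, and \eqref{eqn-psi} holds.

Under the uniform measure on a sphere in $\R^d$, the $E^\perp$-component $s$ of $x/r$ has a bounded density on $|s|\leq1/2$. Hence $\{\psi\leq\delta\}$ occupies a fraction at most $C(\delta r^\eta)^q$ of the sphere of radius $r$. This bound is trivial if the set is not contained in the cones. Integration in $r$ gives \eqref{eqn-vol}.

We now build the cutoffs. Let $\varrho=|P^{-1/2}x|$ and
\[
\chi_R=1-\beta_1(\varrho)\beta_2(\psi).
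\]
Here $\beta_1$ rises linearly from $0$ to $1$ on $[R,R+1/R]$, $\beta_2$ falls linearly from $1$ to $0$ on $[\delta/2,\delta]$, and both are constant elsewhere. By \eqref{eqn-psi}, $\chi_R$ has compact support. Put $\delta_1=\delta R^\eta$.

The function $J_a\chi_R$ vanishes outside $\{R\leq\varrho\leq R+1/R,\ \psi\leq\delta\}$. On this set $|J_a\chi_R|\leq CR^{1-d}$ and $1/\rho\leq Ce^{R^2/2}$. So \eqref{eqn-vol} gives
\[
\int(J_a\chi_R)^2/\rho\leq C\delta_1^qR^{2-d}e^{R^2/2}.
\]
Next, $|\nabla\beta_2(\psi)|\leq C/(\delta_1R)$ on $\{\varrho\geq R\}$. Summing \eqref{eqn-vol} over dyadic shells gives
\[
\int|\nabla\chi_R|^2\rho\leq o(1)+C\delta_1^{q-2}R^{d-2}e^{-R^2/2}.
\]
Choose $\delta_1=R^{d-2}e^{-R^2/2}$. Then $\cE_0(\chi_R)\leq o(1)+C\delta_1^{q-1}$, which is bounded as $R\to\infty$.

Thus the pairs $(k^T\nabla\chi_R,\nabla\chi_R)$ are bounded in $L^2(\rho)$. They vanish on growing balls, so they tend weakly to zero. By Mazur's lemma, convex combinations of the $\chi_R$, with $R\to\infty$, satisfy \eqref{eqn-BC}.
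\end{IEEEproof}

\subsubsection{Case 3: $2\leq\dim E<d$, without symmetry}

\begin{proposition}\label{prop-case3}
If $2\leq\dim E<d$ and $E$ lies in no eigenspace of $P$, then \eqref{eqn-BC} fails.
\end{proposition}

\begin{IEEEproof}
We show that Lie brackets of the fields $J_a$ generate an outward radial field. Write $x=y+z$ with $y\in E$ and $z\in E^\perp$. Put $\nu=|y|^2/r^2$, $\hat y=y/|y|$ and $\hat z=z/|z|$. The subscript $\perp$ denotes projection onto $E^\perp$. We work in closed subcones of $\{0<\nu<1\}$.

The form $x\cdot Qx$ is not invariant under all rotations of $E$, since otherwise $E$ would lie in an eigenspace. So there is a skew-symmetric map $\Theta$ of $E$ with $\Theta y\cdot Qx\not\equiv0$. Substitute $a=\Theta y$ and $a=y$ in \eqref{eqn-multipole}. This defines the fields
\begin{align*}
\sR&=V_{\Theta y}=\sR_0+\sR_1+O(r^{-3}),&\sR_0&=\Theta y,\\
\sN&=V_y=\sN_0+\sN_1+O(r^{-3}),&\sN_0&=y-d\,\nu x.
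\end{align*}
The fields $\sR_0$ and $\sN_0$ commute. Applying $\sN_0$ multiplies $y$, $z$, $r$ and $\nu$ by $1-d\nu$, $-d\nu$, $(1-d)\nu$ and $2(1-\nu)$, respectively.

Let $\gamma=d/(d-1)$ and $\Psi=r^{-\gamma}z$. For any vector $e$ we have $(e\cdot\nabla)\Psi=r^{-\gamma}e_\perp-\gamma(e\cdot x)\Psi/r^2$. It follows that $V_a^0\Psi=0$ for $a\in E$, and that
\begin{align*}
\frac{V_a^1\Psi}d=&\,r^{-\gamma-2}\Big[(d+2)\frac{a\cdot x}{r^2}(Qx)_\perp-(Qa)_\perp\Big]\\
&-\frac\Psi{(d-1)r^4}\Big[(d^2-4)\frac{a\cdot x}{r^2}\,x\cdot Qx+2a\cdot Qx\Big].
\end{align*}
Put $e_0=r^{-\gamma-2}(Q\Theta y)_\perp$, $e_1=\Theta y\cdot Qy$ and $e_2=\Theta y\cdot Qz$. Then
\begin{align*}
\frac{\sR_0\sN_1\Psi}d=&\,[(d+2)\nu-1]e_0\\
&-\frac{2(d^2-4)\nu(e_1+e_2)+4e_1+2e_2}{(d-1)r^4}\Psi,\\
\frac{\sN_0\sR_1\Psi}d=&-[2(d-1)\nu+1]e_0\\
&-\frac{4(d-2)\nu(e_1+e_2)+4e_1+2e_2}{(d-1)r^4}\Psi.
\end{align*}
The leading part of $[\sR,\sN]$ is $\sW_1=[\sR_0,\sN_1]-[\sN_0,\sR_1]$. Subtract the two formulas and multiply by $d\,\phi$, where $\phi=r^2|z|/(d^2\nu|y|)$. We obtain
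\[
\phi\,\sW_1\Psi=3|\Psi|(Q\Theta\hat y)_\perp-\frac{2(d-2)}{d-1}\,\vartheta\,\Psi,
\]
where
\[
\vartheta=\sqrt{\nu(1-\nu)}\,\Theta\hat y\cdot Q\hat y+(1-\nu)\,\Theta\hat y\cdot Q\hat z.
\]

Let $\sW=[\sN,\phi[\sR,\sN]]$. Then $\sW=\sW_0+O(r^{-1})$, where $\sW_0=[\sN_0,\phi\sW_1]$ is homogeneous of degree one. Since $\sN_0$ annihilates $\Psi$, $\hat y$ and $\hat z$,
\[
\sW_0\Psi=-\frac{4(d-2)}{d-1}\,\nu(1-\nu)\,\frac{\partial\vartheta}{\partial\nu}\,\Psi.
\]
Here $d\geq3$, and $\partial\vartheta/\partial\nu\not\equiv0$ by the choice of $\Theta$. Fix an open cone $\mathcal C$ on whose closure, away from the origin, the scalar factor is nonzero.

On $\mathcal C$, the map $\Psi$ is a submersion into $E^\perp$. The fields $V_a^0$ are linearly independent, so they span the kernel of $D\Psi$. Moreover, $(x\cdot\nabla)\Psi=(1-\gamma)\Psi$ is a multiple of $\sW_0\Psi$. Therefore $x=\phi_0\sW_0+\sum_a\phi_arV_a^0$, with smooth coefficients that are homogeneous of degree zero. Consequently,
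\[
U:=\phi_0\sW+\sum_a\phi_arV_a=x+O(r^{-1})\quad\text{on }\mathcal C.
\]
Expanding the brackets gives $U\chi=\sum_a\mathcal D_a(J_a\chi)$. The $\mathcal D_a$ are differential operators of order at most two, whose coefficients and their derivatives grow at most polynomially.

Take a smooth probability density $\pi_0$ supported in a small ball far out on an interior ray of $\mathcal C$. Let $\pi_s$ be its image under the flow of $U$. The support of $\pi_s$ stays in $\mathcal C$, at radii comparable to $e^s$. The derivatives of $U$ of positive order are bounded, so $\|\pi_s\|_{C^2}\leq Ce^{Cs}$. For $\chi\in C_c^\infty$, integration by parts gives
\begin{align*}
\Big|\int\chi\pi_0\Big|&=\Big|\int_0^\infty\!\!\int\pi_s\,U\chi\,dx\,ds\Big|\\
&\leq C\sum_a\int\jx^{C}|J_a\chi|\,dx\leq C\,\cE_0(\chi)^{1/2}.
\end{align*}
The last step uses the moments of $\rho$. So $\chi_l\to1$ and $\cE_0(\chi_l)\to0$ cannot both hold.
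\end{IEEEproof}

This completes the proof of Theorem \ref{thm-class}.

\section{Explosion for nonlinear models}\label{sec-4}

\IEEEPARstart{F}{or} a nonlinear model, centering no longer removes the observations from the coefficients of \eqref{eqn-particle}, and \eqref{eqn-energy} is not available. We use instead a Green potential that moves with the posterior.

\begin{assumption*}
All derivatives of $g$ of positive order are bounded. The prior is $p_0=e^{-V}$, with $V$ smooth and $V\geq c|x|^2-C$ for some $c>0$. The functions $V$, $h$ and all their derivatives grow at most polynomially, and
\begin{equation}\label{eqn-h}
|Dh|^2+|D^2h|\leq C\big(\jx^2+|h|^2\big).
\end{equation}
\end{assumption*}

This allows finite mixtures of nondegenerate Gaussians as priors. It allows smooth sensors with bounded derivatives, all quadratic sensors, and the cubic sensor $h_j(x)=x_j^3$.

\begin{theorem}[Nonlinear explosion]\label{thm-NL}
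Let the Assumption hold and let $d\geq2$. Suppose that the $d\times m$ matrix $\int x(h-\hat h_0)^Tp_0\,dx$ has rank $d$. Then the FPF with the Coulomb gain \eqref{eqn-Coulomb} has $\PP(\zeta\leq T)>0$ for every $T>0$. In particular, it is exact on no interval.
\end{theorem}

The explosion occurs before a stopping time up to which the coefficients are regular. In this section, constants are deterministic and independent of $t$ and $n$.

\subsection{The tails of the posterior}

\begin{lemma}\label{lem-tail}
Under the Assumption, there is a bounded stopping time $\theta>0$ of the observation filtration with the following property. For $t\leq\theta$, $p_t$ is positive and regular, and
\begin{equation}\label{eqn-tail}
|\partial^\beta p_t|\leq C_\beta\jx^{k_\beta}p_t,\qquad p_t\leq Ce^{-|x|/2},
\end{equation}
for every multi-index $\beta$.
\end{lemma}

\begin{IEEEproof}
Let $d\xi_s=-g(\xi_s)ds+\sigma dB'_s$, $\xi_0=x$, with an independent Wiener process $B'$. Write $\E'$ for the expectation over $B'$ with $Z$ frozen. In the Kallianpur--Striebel formula \cite{BC:09}, integrate $\int h\cdot dZ$ by parts and change variables from the initial to the final point of the signal. This shows that $p_t(x)$ is proportional to $e^{Z_t\cdot h(x)}\E'e^{-\sA}$, where
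\[
\sA=V(\xi_t)+\int_0^t\Big(\nabla\cdot g+\frac{|h|^2}2\Big)(\xi_s)ds-\int_0^tZ_{t-s}\cdot dh(\xi_s).
\]
Stop when $t$ or $|Z_t|$ reaches a small $\delta\in(0,1)$.

We have $|\xi_s|\leq C(\jx+\sup_{[0,1]}|B'|)$, and the $x$-derivatives of $\xi_s$ are bounded. The Burkholder--Davis--Gundy inequality therefore gives
\begin{equation}\label{eqn-A}
\|\partial^\beta\sA\|_{L^q}\leq C_\beta(q\jx)^{k_\beta},\qquad q\geq2.
\end{equation}

Let $\mathsf M$ be the martingale part of the last integral in $\sA$. By \eqref{eqn-h}, both $\langle\mathsf M\rangle$ and the remaining part of that integral are at most $C\delta\int_0^t(\langle\xi_s\rangle^2+|h(\xi_s)|^2)ds$. For small $\delta$ it follows that
\[
-2\sA\leq C+2\mathsf M-4\langle\mathsf M\rangle+C\delta\int_0^t\langle\xi_s\rangle^2ds.
\]
Since $\E'e^{4\mathsf M-8\langle\mathsf M\rangle}\leq1$, the Cauchy--Schwarz inequality gives $\E'e^{-2\sA}\leq e^{C\jx^2}$. Together with \eqref{eqn-A}, this justifies differentiation under $\E'$ and gives continuity in $(t,x)$.

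By Jensen's inequality, $\E'e^{-\sA}\geq e^{-C\jx^k}$ for some $k\geq2$. Thus $\mathsf D=e^{-\sA}/\E'e^{-\sA}$ has $\|\mathsf D\|_{L^1}=1$ and $\|\mathsf D\|_{L^2}\leq e^{C\jx^k}$. Choose $q=2\jx^k$. Interpolation gives
\[
\|\mathsf D\|_{L^{q/(q-1)}}\leq\|\mathsf D\|_{L^2}^{2/q}\leq C.
\]
The ratio $\partial^\beta\E'e^{-\sA}/\E'e^{-\sA}$ is the expectation of $\mathsf D$ times a polynomial in the derivatives of $\sA$. H\"older's inequality and \eqref{eqn-A} now prove the first bound in \eqref{eqn-tail}.

The integral $\int e^{|x|}p_t$ is dominated by the continuous martingale $\E[\sup_{s\leq1}e^{|X_s|}\,|\,Z_{[0,t]}]$. Stop also when this martingale has doubled, and call the resulting time $\theta$. By the first bound, for a suitable $k$, $p_t$ varies by a bounded factor on the ball of radius $\jx^{-k}$ about $x$. Hence $p_t(x)\leq C\jx^{kd}e^{-|x|}$.
\end{IEEEproof}

\subsection{The moving Green potential}

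\begin{IEEEproof}[Proof of Theorem \ref{thm-NL}]
Let $\mathsf C_t=\int x(h-\hat h_t)^Tp_t\,dx$. Decrease $\theta$ so that $\theta\leq T$, and so that the $d$-th singular value of $\mathsf C_t$ stays above half its initial value for $t\leq\theta$. Still $\theta>0$ almost surely. All statements below are for $t\leq\theta$.

{\it Step 1: the diffusion matrix.} Put $J=p_tK$. By \eqref{eqn-tail} and Taylor's formula,
\[
|J-\nabla^2\Gamma\,\mathsf C_t|\leq C|x|^{-d-1}
\]
for large $|x|$. For $d\geq2$, the singular values of $\nabla^2\Gamma$ are comparable to $|x|^{-d}$. By \eqref{eqn-tail}, $p_t$ is bounded below on each fixed ball. Define
\[
a=p_t(KK^T+\sigma\sigma^T)=\frac{JJ^T}{p_t}+p_t\sigma\sigma^T,\qquad\varpi=\frac{\jx^{-2d}}{p_t}.
\]
It follows that
\begin{equation}\label{eqn-a1}
c\,\varpi I_d\preceq a\preceq C\varpi I_d,\qquad\varpi\geq c\,e^{|x|/4}.
\end{equation}
By \eqref{eqn-KS}, \eqref{eqn-Coulomb} and \eqref{eqn-tail}, $J$ is an It\^o process. It and its two It\^o coefficients are bounded together with all their $x$-derivatives. It\^o's formula gives $da=a_0dt+\sum_{j=1}^ma_jdI^j$, where for some $k$
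\begin{equation}\label{eqn-a2}
|\nabla a|+\sum_{j=0}^m|a_j|\leq C\jx^k\varpi.
\end{equation}

{\it Step 2: the potential.} Fix a smooth probability density $\beta$ supported in $\B_1$. For $n\geq2$, let $f=f^n_t$ solve
\begin{equation}\label{eqn-Green}
-\nabla\cdot(a\nabla f)=\beta\ \text{ in }\B_n,\qquad f=0\ \text{ on }\partial\B_n.
\end{equation}
Then $f>0$ in $\B_n$. The matrix $a$ is an It\^o process in every Sobolev space $H^s(\B_n)$, and $a\mapsto f$ is a smooth map for large $s$. Hence $df=f_0dt+\sum_{j\geq1}f_jdI^j$. The coefficients are smooth, vanish on $\partial\B_n$, and solve
\begin{align}
-\nabla\cdot(a\nabla f_j)&=\nabla\cdot(a_j\nabla f),\qquad j\geq1,\label{eqn-fj}\\
-\nabla\cdot(a\nabla f_0)&=\nabla\cdot\Big(a_0\nabla f+\sum_{j\geq1}a_j\nabla f_j\Big).\label{eqn-f0}
\end{align}
We extend these functions by zero, and write $f(t,x)$ when the time is needed. For a vector field $e$, put $\|e\|^2=\int_{\B_n}e^Tae\,dx$.

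Hardy's inequality states that $\int|x|^l\phi^2\leq4(d+l)^{-2}\int|x|^{l+2}|\nabla\phi|^2$ for $l\geq0$. With \eqref{eqn-a1}, it gives
\begin{equation}\label{eqn-Hardy}
\int\jx^l\phi^2\leq C_l\|\nabla\phi\|^2,\qquad\phi\in H_0^1(\B_n).
\end{equation}
Thus $\|\nabla f\|^2=\int\beta f\leq C\|\nabla f\|$, and $\int\jx^lf^2\leq C_l$ for every $l$.

The extended $f$ is a subsolution of the equation in \eqref{eqn-Green} on $\R^d$. By \eqref{eqn-a1}--\eqref{eqn-a2}, $a/\varpi(x)$ is uniformly elliptic on the ball of radius $c\jx^{-k}$ about $x$. The local bound for subsolutions (Theorem 8.17, \cite{GT:01}) controls $f(x)$ by $C\jx^{kd/2}$ times the $L^2$ norm of $f$ on that ball. A constant is added only if the ball meets the support of $\beta$. Therefore
\begin{equation}\label{eqn-decay}
0\leq f\leq C_l\jx^{-l}\quad\text{for every }l.
\end{equation}
In particular, $\jx^k\leq Cf^{-1/8}$ on $\B_n$.

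{\it Step 3: weighted estimates.} Let $\epsilon>0$. Test \eqref{eqn-Green} with $(f+\epsilon)^{1/2}-\epsilon^{1/2}$ and let $\epsilon\to0$. This gives
\begin{equation}\label{eqn-w1}
\|f^{-1/4}\nabla f\|\leq C.
\end{equation}
Testing \eqref{eqn-Green} with $\phi^2/(f+\epsilon)$ gives $\|\phi\nabla\log(f+\epsilon)\|\leq2\|\nabla\phi\|$. Put $\omega=(f+\epsilon)^{-1/8}$ and take $\phi=\omega f_j$, $j\geq1$. We get
\[
\|f_j\nabla\omega\|\leq\tfrac14\|\nabla(\omega f_j)\|,\quad\text{so}\quad\|f_j\nabla\omega\|\leq\tfrac13\|\omega\nabla f_j\|.
\]
Now test \eqref{eqn-fj} with $\omega^2f_j$. By \eqref{eqn-a1}--\eqref{eqn-a2},
\[
\tfrac13\|\omega\nabla f_j\|^2\leq C\|\jx^k\omega\nabla f\|\,\|\omega\nabla f_j\|.
\]
Since $\jx^k\omega\leq Cf^{-1/4}$, \eqref{eqn-w1} yields $\|f^{-1/8}\nabla f_j\|\leq C$. Finally, test \eqref{eqn-f0} with $f_0$. Altogether,
\begin{equation}\label{eqn-w2}
\|\jx^k\nabla f\|+\sum_{j\geq1}\|\jx^k\nabla f_j\|+\|\nabla f_0\|\leq C.
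\end{equation}

{\it Step 4: two computations of one expectation.} Put $b=g-\frac12\sigma\sigma^T\nabla\log p_t$, so that $\cL^*p_t=-\nabla\cdot(p_tb)$. The generator of \eqref{eqn-particle} is $b\cdot\nabla+(2p_t)^{-1}\nabla\cdot(a\nabla\,\cdot\,)$. By the It\^o--Wentzell formula, the drift of $f(t,\bar X_t)$ before $\tau_n$ is $D_t(\bar X_t)$, where
\[
D_t=f_0+\sum_{j\geq1}K_j\cdot\nabla f_j+b\cdot\nabla f-\frac\beta{2p_t}.
\]
For fixed $n$ the martingale integrands are bounded. With $\theta_n=\theta\wedge\tau_n$, we obtain
\begin{equation}\label{eqn-first}
\E f(\theta_n,\bar X_{\theta_n})-\E f(0,\bar X_0)=\E\int_0^{\theta_n}D_t(\bar X_t)dt.
\end{equation}
We have $p_tKK^T\preceq a$ and $|b|^2p_t\leq C\varpi$, and $\beta/p_t$ is bounded. So \eqref{eqn-Hardy} and \eqref{eqn-w2} give
\begin{equation}\label{eqn-D}
\int D_t^2\,p_t\,dx\leq C.
\end{equation}

On the other hand, by \eqref{eqn-KS}, the drift of $\int fp_t\,dx$ is
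\[
\int\Big[f_0p_t+f\cL^*p_t+\sum_{j\geq1}f_j(h_j-\hat h_{t,j})p_t\Big]dx.
\]
Integrate by parts, using \eqref{eqn-BVP} and the boundary values of $f$ and $f_j$. The result is $\int D_tp_t\,dx+\frac12$.

Suppose that $\zeta>\theta$ almost surely. By Proposition \ref{prop-min}, $\bar X_t$ then has density $p_t$ given $Z$, for all $t\leq\theta$. Hence
\begin{equation}\label{eqn-second}
\E f(\theta,\bar X_\theta)-\E f(0,\bar X_0)=\E\int_0^\theta D_t(\bar X_t)dt+\frac{\E\theta}2.
\end{equation}
Subtract \eqref{eqn-first} from \eqref{eqn-second}, and use \eqref{eqn-decay}, \eqref{eqn-D} and the Cauchy--Schwarz inequality:
\[
\E\theta\leq C\,\PP(\tau_n<\theta)+C\,\PP(\tau_n<\theta)^{1/2}.
\]
The right-hand side tends to zero as $n\to\infty$, whereas $\E\theta>0$. This contradiction shows that $\PP(\zeta\leq\theta)>0$.
\end{IEEEproof}

\section{Consequences for the algorithm}\label{sec-5}

\subsection{Finitely many particles}

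\IEEEPARstart{A}{n} approximation of an explosive filter need not explode, but it inherits its large excursions. Suppose that approximate controls converge to $(K,u)$ in probability, uniformly on compact subsets of $[0,t]\times\R^d$. By Gronwall's inequality, each particle converges to a solution of \eqref{eqn-particle} up to its exit from any ball. So the upper limit of the probability that it stays in a given ball until time $t$ is at most $\PP(\zeta>t)$.

The next result needs no limit. It concerns the gain of \cite{WL:25} exactly as it is evaluated at the first step of the algorithm.

\begin{proposition}[The mean gain]\label{prop-mean}
Let $d\geq2$, $h(x)=Hx$ and $\Sigma\succ0$. Let $X^1,\dots,X^{N_p}$ be independent samples of a Gaussian law with covariance $P\succ0$. Let $K$ be given by \eqref{eqn-dec}--\eqref{eqn-radial}, with $\mu$ their empirical measure. Then
\[
\E K(X^1)=(\Sigma+\Upsilon P)H^T
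\]
for a matrix $\Upsilon$ with $0\leq\tr\Upsilon<1$.
\end{proposition}

\begin{example}
Let $P=H=I_d$ and $\Sigma=\varepsilon I_d$. The Kalman gain is $I_d$. By rotational symmetry, $\E K(X^1)=cI_d$, and $\varepsilon\leq c<\varepsilon+1/d$. Thus the radial part supplies less than $1/d$ of the Kalman gain on average, whatever the number of particles.
\end{example}

\begin{IEEEproof}[Proof of Proposition \ref{prop-mean}]
We may assume that the mean is zero. Put $u_i=X^1-X^i$, $S=\sum_i\N_\Sigma(u_i)$ and $\pi_i=\N_\Sigma(u_i)/S$. With $X^{\rm av}$ the sample mean,
\[
K(X^1)=\Big[\Sigma+\sum_{i\geq2}\frac{F(u_i)}S(X^{\rm av}-X^i)^T\Big]H^T.
\]
The sample mean is independent of the $u_i$, so its term has expectation zero. Gaussian integration by parts in $X^i$ gives the stated formula, with $\Upsilon=\sum_{i\geq2}\E D_{u_i}[F(u_i)/S]$. By \eqref{eqn-sub2},
\[
\tr\Upsilon=\E\sum_{i\geq2}\pi_i\Big(1+\frac{u_i^T\Sigma^{-1}F(u_i)}S\Big).
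\]
Let $r^2=u^T\Sigma^{-1}u$. Since $d\geq2$,
\[
0\leq u^T\Sigma^{-1}F(u)\leq\N_\Sigma(0)\int_0^1r^2s\,e^{-s^2r^2/2}ds\leq\N_\Sigma(0).
\]
Hence $0\leq\tr\Upsilon\leq\E[(1-\pi_1)(1+\pi_1)]<1$.
\end{IEEEproof}

\subsection{An explicit two-centre gain}

Theorem \ref{thm-nogo} shows that changing $F$ cannot repair the method. Every solution of \eqref{eqn-sub2} carries unit flux from one component to infinity. One can instead connect the components in pairs. We use the segment construction of Irving and Kirkwood \cite{IK:50}. Let $\Sigma\succ0$ and put
\[
\N_{\xi,\xi'}(x)=\int_0^1\N_\Sigma\big(x-\xi-s(\xi'-\xi)\big)ds.
\]
Completing the square expresses this integral through two error functions. Replace the second term of \eqref{eqn-dec} by
\begin{equation}\label{eqn-pair}
\frac12\iint\N_{\xi,\xi'}(x)(\xi'-\xi)(C^{\xi'}-C^\xi)^T\mu(d\xi)\mu(d\xi').
\end{equation}
For $N_p$ particles this has $N_p(N_p-1)/2$ distinct terms. Each is computed at a cost polynomial in $d$, for fixed degree of $h$.

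\begin{proposition}\label{prop-pair}
For empirical or Gaussian $\mu$, the modified gain solves \eqref{eqn-BVP} with $p=\mu*\N_\Sigma$. For a steady-state linear Gaussian model, let $0\prec\Sigma\prec P$ and take $\mu$ as in Section \ref{sec-3.2}. Then the resulting FPF is exact for all time, for every $d$ and $H$.
\end{proposition}

\begin{IEEEproof}
We have $\nabla\cdot[(\xi'-\xi)\N_{\xi,\xi'}]=\N_\Sigma(x-\xi)-\N_\Sigma(x-\xi')$, and $\int C^\xi\mu(d\xi)=\hat h$. So the divergence of \eqref{eqn-pair} is $\int\N_\Sigma(x-\xi)(\hat h-C^\xi)^T\mu(d\xi)$. This equals the divergence of the term it replaces.

In the linear Gaussian case, center the variables. Let $\xi,\xi'\sim\mu$ and $e\sim\N_\Sigma$ be independent. The covariance of $\xi_s=(1-s)\xi+s\xi'+e$ lies between $P/2$ and $P$, so its density is at most $2^{d/2}\rho$. Also $\E[|\xi'-\xi|^2\,|\,\xi_s=x]\leq C\jx^2$, uniformly in $s$. Thus $|k|\leq C\jx^2$. Remark \ref{rmk-BC} and Theorem \ref{thm-BC} complete the proof.
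\end{IEEEproof}

\section{Conclusions}\label{sec-6}

\IEEEPARstart{I}{n} several dimensions, a smooth solution of the gain equation whose flux decays at infinity need not give an exact FPF. For steady-state linear Gaussian models and time-independent centered gains, \eqref{eqn-BC} is the necessary and sufficient condition. The ideal radial decomposition gain satisfies it with one sensor. It violates it with two or more independent sensors, apart from the symmetric case in Theorem \ref{thm-class}. Under full observation and $d\geq2$, no other translation-invariant solution of the second sub-equation avoids explosion, whereas a two-centre flux is exact in steady state. The Coulomb gain also explodes for the nonlinear models of Theorem \ref{thm-NL}.

Two questions remain open. The first is a necessary and sufficient condition for nonlinear models, including the case of a cross-covariance of rank less than $d$. The second is the limit of the interacting particle system. Its particles may return from their excursions, so weak convergence of its empirical measures is not excluded by our results.

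\end{document}
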